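\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Raising the Bar After Failed Audits: Optimal Threshold Sequences for Gaussian Security Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A liability waiver tied to a security audit improves software only if passing the audit takes real investment. When tests are noisy and can be retaken, a vendor may rely on luck, and the auditor must decide how hard each retest should be. Huang, Bicz\'ok, and Liu showed that with truncated linear tests, one easy test followed by a fixed harder one can be optimal. We ask what the optimal sequence looks like for the other test in their model, a threshold on a measurement with Gaussian noise.

We consider a vendor with linear costs and a zero outside option, and an auditor who chooses all thresholds to maximize the vendor's initial investment. Whenever a positive investment can be incentivized, we prove that every optimal audit has finite thresholds that tend to infinity: it never bans the vendor and never settles on a final test. We then establish two growth laws, in units of the noise standard deviation. If the vendor's total investment stays bounded, the threshold after $t$ failures is $\sqrt{2\ln t}+O(1)$. This case occurs when tests are barely accurate enough to incentivize any investment. If tests are sufficiently accurate for the given discount factor, the vendor reinvests after every failure, and the threshold is asymptotic to $\sqrt{2t\ln(1/q_*)}$ for an explicit $q_*$. Finally, for every $k$ there are noise levels at which investment can be incentivized, but not by any audit that is constant from its $k$-th test on.
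\end{abstract}

\section{Introduction}

Recent policy proposals would make software vendors liable for insecure products and waive this liability for those who pass a security audit. Such an audit needs a rule for resubmission. If the same test can be retaken indefinitely, even an insecure product will eventually pass by chance. The auditor could respond by limiting the number of attempts, by moving to a stricter standard after a failure, or by continuing to raise the standard. Each choice changes how much the vendor invests before its first submission.

Huang, Bicz\'ok, and Liu \cite{hbl} introduced a model of this interaction, in which a vendor makes irreversible investments between successive tests. They characterized the optimal responses to a static audit, which are either ``one-and-done'' or ``incremental,'' and studied participation under a Gaussian threshold test. For the design of dynamic audits they used truncated linear tests. Over a range of parameters, they showed that a two-step audit induces the vendor to invest its entire revenue, which is the most possible. They also showed that finite-step audits approximate the vendor's utility under any audit, with an exponentially small additive error.

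In this work, we pose their design problem for their Gaussian test, over all infinite sequences of thresholds. \emph{Does an optimal audit ever stop raising the bar, and if not, how fast does the bar rise?}

Research on examinations has mostly evaluated given retake rules. Kooreman \cite{kooreman} and Bertola \cite{bertola} study how retakes weaken preparation, and Ling, Sen, and Ziani \cite{ling} compare ways of aggregating scores over two attempts. The increasing thresholds in \cite{hal} are attached to promotion after success, whereas ours follow failure. Cetemen and Dilm\'e \cite{cd} design dynamic tests to learn a fixed hidden type, and Ely and Szydlowski \cite{ely} sustain effort by disclosing information about an unknown task difficulty. We use several classical ideas from incentive theory. That Gaussian tail events are arbitrarily informative about effort is due to Mirrlees \cite{mirrlees}. Terms that worsen with each failure appear in optimal unemployment insurance \cite{sw}, and variations across adjacent periods appear in \cite{rogerson}. Our comparison lemmas are single-crossing arguments in the spirit of \cite{ms}. We know of no earlier result on the growth of optimal retest thresholds.

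We assume linear costs and a zero outside option, as in the design problem of \cite{hbl}, and obtain three findings.
\begin{itemize}
\item If any investment can be incentivized, the thresholds of every optimal audit are finite and tend to infinity. Hence neither a cap on attempts nor any finite-step audit is optimal (Section~\ref{sec:structure}).
\item If the vendor's investment under an optimal audit is bounded, the thresholds grow like $\sqrt{2\ln t}$. Just below the critical noise level at which investment ceases, the vendor is one-and-done and this law applies. For each $k$, there is a range of such noise levels in which $k$-step audits incentivize nothing (Section~\ref{sec:bounded}).
\item For each discount factor and all sufficiently accurate tests, the vendor under an optimal audit is incremental and its cumulative investment is unbounded. The thresholds then grow like $\sqrt t$, with an explicit constant (Section~\ref{sec:accurate}).
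\end{itemize}
The vendor's problem is not concave and can have several solutions. Our proofs account for all of its deviations, including those that postpone investment.

Section~\ref{sec:model} sets up the design problem. Sections~\ref{sec:structure}--\ref{sec:accurate} present the results, and Section~\ref{sec:conclusion} lists what remains open. The longest proof is in the appendix.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Problem Description}

We follow \cite{hbl}. A vendor with discount factor $\alpha\in(0,1)$ pays $c>0$ per unit of investment and earns $R>0$ when it first passes a test. It passes test $t=0,1,\dots$ if its cumulative investment, plus independent $\mathcal N(0,\sigma^2)$ noise, is at least $\delta_t$. We measure investments and thresholds in units of $\sigma$ and money in units of $c\sigma$. The reward then becomes
\[
r:=R/(c\sigma),
\]
so a large $r$ means an accurate test. We write $\varepsilon:=(1-\alpha)r$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $q:=1-\Phi$.

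\subsubsection*{The Vendor}
A \emph{plan} is a sequence of cumulative investment levels $0=y_{-1}\le y_0\le y_1\le\cdots$. The plan \emph{invests at step $t$} if $y_t>y_{t-1}$. It reaches test $t$ with probability $S_t(y):=\prod_{i<t}q(y_i-\delta_i)$, and its utility is
\begin{equation}\label{eq:U}
U(y)=\sum_{t\ge0}\alpha^tS_t(y)\big[r\Phi(y_t-\delta_t)-(y_t-y_{t-1})\big].
\end{equation}
Opting out or quitting yields zero. Neither needs to be modeled, because continuing without further investment yields at least zero.

\subsubsection*{The Auditor}
The auditor commits to an \emph{audit} $\delta=(\delta_t)_{t\ge0}$ with $\delta_t\in[-\infty,\infty]$. Infinite values allow automatic passes, waiting periods, and bans. A \emph{ban from step $t$} sets $\delta_i=\infty$ for all $i\ge t$. An audit is \emph{$k$-step} if $\delta_t=\delta_{k-1}$ for all $t\ge k$, so static audits are one-step. The \emph{incentivizable investment} is
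\begin{equation}\label{eq:design}
X:=\max\{x_0:\ x\text{ is a best response to some }\delta\}.
\end{equation}
This is the objective of \cite[Sec.~V]{hbl}, with ties resolved in the auditor's favor. Since plans are nondecreasing, $x_0$ is the security guaranteed for any product that passes. When $X>0$, we call a maximizer $(\delta,x)$ an \emph{optimal pair} and $\delta$ an \emph{optimal audit}.

\subsection{Preliminaries}

Let $V_t(u)$ be the vendor's optimal continuation utility on entering step $t$ at level $u\in\mathbb R$. It is the unique bounded solution of the Bellman equation
\begin{equation}\label{eq:bellman}
\begin{aligned}
V_t(u)&=\max_{y\ge u}\ \{Q_t(y)-(y-u)\},\\
Q_t(u)&=r-q(u-\delta_t)L_t(u),\\
L_t(u)&=r-\alpha V_{t+1}(u).
\end{aligned}
\end{equation}
Here $L_t$ is the loss from failing test $t$. A \emph{best response} is a plan that attains the maximum at every step. Its utility is $W:=V_0(0)$. A tilde or hat marks the same objects for a modified audit.

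Value iteration shows that $V_t$ takes values in $[0,r]$, is nondecreasing and $1$-Lipschitz in $u$, is nonincreasing in each threshold, and is jointly continuous in $(u,\delta,r)$ for the product topology. Thus $L_t\in[\varepsilon,r]$, and optimal increments are at most $r$. The pairs consisting of an audit and a best response form a compact set, so the maximum in \eqref{eq:design} is attained. If no threshold is $-\infty$, then $W$ is strictly decreasing in each threshold.

Let $N_t(u)$ be the utility of staying at level $u$ forever from step $t$:
\[
N_t(u)=r\sum_{j\ge t}\alpha^{j-t}\Phi(u-\delta_j)\prod_{t\le i<j}q(u-\delta_i).
\]
This function is real-analytic. Indeed, $|q(z)|\le1+\theta$ when $|\operatorname{Im}z|\le\theta\le1$, so the series converges uniformly on a thin strip. Its derivative satisfies
\begin{equation}\label{eq:Nprime}
N_t'=\varphi(u-\delta_t)(r-\alpha N_{t+1})+\alpha q(u-\delta_t)N_{t+1}'.
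\end{equation}

We use standard facts about the normal hazard rate $h:=\varphi/q$. It is increasing and $h(z)>z$. The function $m:=h'/h=h-z$ satisfies $m(z)\sim1/z$ as $z\to\infty$ and $m'(z)\to-1$ as $z\to-\infty$.

\begin{lemma}\label{lem:foc}
Let $y$ be an optimal plan from some step and level, with \emph{margins} $z_t:=y_t-\delta_t$. Let $(s_t)$ be the bounded solution of
\begin{equation}\label{eq:s}
s_t=\varphi(z_t)L_t(y_t)+\alpha q(z_t)s_{t+1}.
\end{equation}
Then $0\le s_t\le1$, and $s_t=1$ if $y$ invests at step $t$. In particular, $\varepsilon\varphi(z_t)\le1$ always, and $r\varphi(z_t)\ge1-\alpha$ if $s_t=1$.
\end{lemma}

\begin{proof}
Differentiating the continuation utility in the increment $y_t-y_{t-1}\ge0$, with later increments fixed, gives $s_t-1$. The first-order condition gives the claims about $s_t$, and the rest follows from \eqref{eq:s}.
\end{proof}

Hence there is a constant $K$, locally bounded in $r$, such that $|z_t|\le K$ whenever the vendor invests. A vendor at level $u$ therefore does not invest at step $t$ if $\delta_t>u+r+K$. Also, $\delta_0$ is finite in every optimal audit.

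\section{The Structure of an Optimal Audit}\label{sec:structure}

Throughout this section, $X>0$ and $(\delta,x)$ is an optimal pair.

\subsection{Comparing Two Audits}

We first observe that at the optimum, the vendor is also willing to face the first test with no investment.

\begin{lemma}\label{lem:shift}
An audit that has a best response with $y_0\ge X$ also has one with $y_0=0$. Thus every audit has a best response with $y_0<X$.
\end{lemma}

\begin{proof}
Let $f(u):=Q_0(u)-u$. If $f(0)<f(y_0)$, then $y_0$ maximizes $f$ on $[-\theta,\infty)$ for some $\theta>0$. After adding $\theta$ to every threshold, there is a best response starting at $y_0+\theta>X$, which is impossible.
\end{proof}

The next lemma deals with plans that start low and catch up later.

\begin{lemma}\label{lem:cross}
Suppose $\tilde\delta_i=\delta_i>-\infty$ for all $i<t$, and $\tilde W<W$. Then $\tilde\delta$ has a best response $y$ with $y_0<x_0$ and $y_i<x_{i-1}$ for $1\le i\le t$.
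\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shift}, $\tilde\delta$ has a best response $y$ with $y_0<x_0$. Suppose $i\in[1,t]$ is the first index with $y_i\ge x_{i-1}$. Then $y_j<x_j$ for $j<i$, and the first $i$ levels of either plan can be followed by the remaining levels of the other.

Write the utility of a plan as $A+BT$, where $T$ is its continuation utility from step $i$ minus its level before that step. Then $A$ and $B=\alpha^iS_i$ depend only on the first $i$ levels and thresholds, and $T$ depends only on the remaining ones. Since $\delta_0$ is finite, $B_y>B_x>0$. Let $T$ refer to $x$ under $\delta$, and $\tilde T$ to $y$ under $\tilde\delta$. Optimality gives
\begin{align*}
W&=A_x+B_xT\ge A_y+B_yT,\\
\tilde W&=A_y+B_y\tilde T\ge A_x+B_x\tilde T.
\end{align*}
Adding these yields $\tilde T\ge T$. Hence $\tilde W\ge W$, a contradiction.
\end{proof}

Consequently, the auditor cannot shift utility toward higher investment levels while holding $W$ fixed.

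\begin{lemma}\label{lem:tilt}
Suppose no $\delta_i$ is $-\infty$, and fix $t\ge0$. No audit $\tilde\delta$ has both of the following properties:
\begin{enumerate}
\item[(a)] $\tilde\delta_i=\delta_i$ for $i<t$, $\tilde\delta_t$ is finite, and $\tilde W=W$;
\item[(b)] on $[0,x_t]$ we have $Q_t-\tilde Q_t=e_1-e_2$, where $e_1,e_2$ are positive and continuous, and $\ln(e_2/e_1)-\gamma u$ is nondecreasing in $u$ for some $\gamma>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose such an audit exists. Put $\xi:=x_t$ and $e:=e_1-e_2$. Following $x$ through step $t$ and acting optimally afterward earns $W-\alpha^tS_t(x)e(\xi)$ under $\tilde\delta$. So $e(\xi)\ge0$ by (a). By (b), there is $\gamma'>0$ with
\begin{equation}\label{eq:slope}
e(u)\ge\gamma'(\xi-u)\qquad(0\le u\le\xi).
\end{equation}

Raise $\tilde\delta_t$ by a small $\theta>0$ to obtain $\hat\delta$. Then $\hat W<W$, and $\hat W\to W$ as $\theta\to0$. Moreover $\hat e:=Q_t-\hat Q_t=e+\beta$, where
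\[
\beta(u)=[\Phi(u-\tilde\delta_t)-\Phi(u-\tilde\delta_t-\theta)]\tilde L_t(u)
\]
is positive and has Lipschitz constant $O(\theta)$. Lemma~\ref{lem:cross} gives a best response $y$ to $\hat\delta$ with $y_t<\xi$ and $S_t(y)\ge S_t(x)$. Therefore
\[
W-\alpha^tS_t(x)\hat e(\xi)\le\hat W\le W-\alpha^tS_t(x)\hat e(y_t).
\]
If $e(\xi)=0$, then \eqref{eq:slope} gives $\hat e(y_t)>\hat e(\xi)$ for small $\theta$, contradicting these inequalities. If $e(\xi)>0$, then $e$ has a positive minimum on $[0,\xi]$, and the right inequality contradicts $\hat W\to W$.
\end{proof}

We will apply this lemma to audits that differ from $\delta$ only at steps $t$ and $t+1$, with $\delta_{t+1},\tilde\delta_{t+1}>x_t+r+K$. No vendor at a level $u\in[0,x_t]$ then invests at step $t+1$. On this interval, \eqref{eq:bellman} gives $Q_t-\tilde Q_t=E_1-E_2$, where
\begin{equation}\label{eq:E}
\begin{aligned}
E_1(u)&=[\Phi(u-\delta_t)-\Phi(u-\tilde\delta_t)]L_t(u),\\
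E_2(u)&=\alpha q(u-\tilde\delta_t)L_{t+1}(u)\\
&\quad\times[\Phi(u-\tilde\delta_{t+1})-\Phi(u-\delta_{t+1})].
\end{aligned}
\end{equation}

\subsection{Unbounded Thresholds}

\begin{theorem}\label{thm:diverge}
If $X>0$, then in every optimal audit all thresholds are finite and $\delta_t\to\infty$. In particular, no $k$-step audit is optimal, for any $k$.
\end{theorem}

\begin{proof}
\emph{Step 1: no threshold is $-\infty$.} Let $t\ge1$ satisfy $\delta_t<\infty$ and $\delta_i>-\infty$ for $i<t$. Let $U_{<t}$ be the sum of the first $t$ terms of \eqref{eq:U}. Every plan satisfies
\[
U_{<t}(y)+\alpha^tS_t(y)V_t(y_{t-1})\le W,
\]
with equality for $x$. A ban from step $t$ therefore has value $\tilde W=\max U_{<t}<W$. The plan $y$ given by Lemma~\ref{lem:cross} has $U_{<t}(y)\ge U_{<t}(x)$. Writing $u_t:=y_{t-1}<x_{t-1}$, we obtain
\begin{equation}\label{eq:ban}
\sum_{i<t}\int_{y_i}^{x_i}h(u-\delta_i)\,du=\ln\frac{S_t(y)}{S_t(x)}\le\ln\frac{V_t(x_{t-1})}{V_t(u_t)}.
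\end{equation}
The left side is positive. If $t$ were the first step with $\delta_t=-\infty$, then $V_t\equiv r$ and the right side would be zero.

\emph{Step 2: $\delta_t\to\infty$.} Suppose $I:=\{t:\delta_t\le M\}$ is infinite for some real $M$. For $t\in I$ we have $V_t(u)\ge r\Phi(u-M)$. Since $V_t$ is $1$-Lipschitz and at most $r$, the right side of \eqref{eq:ban} is at most
\begin{equation}\label{eq:upper}
\min\Big\{\frac{x_{t-1}-u_t}{r\Phi(-M)},\ -\ln\Phi(u_t-M)\Big\}.
\end{equation}
The left side is at least
\begin{equation}\label{eq:lower}
h(-M)\sum_{i\in I,\ i<t}(x_i-u_t)^+.
\end{equation}
If $x$ is constant, dividing both bounds by $X-u_t$ gives a contradiction for large $t\in I$.

Otherwise $x_k>x_{k-1}$ for some $k\ge1$, and $\delta_k$ is finite. Since \eqref{eq:upper} is bounded, \eqref{eq:lower} forces $u_t\to\sup_ix_i$ along $I$. Then \eqref{eq:upper} tends to zero, by its first entry if the supremum is finite and by its second otherwise. But for $t>k$ we have $y_k<x_{k-1}$, so the left side of \eqref{eq:ban} is at least $\int_{x_{k-1}}^{x_k}h(u-\delta_k)\,du>0$. This is a contradiction.

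\emph{Step 3: no threshold is $+\infty$.} Suppose $t+1$ is the first step with $\delta_{t+1}=\infty$. Set $\tilde\delta_{t+1}=\Delta$ for a large finite $\Delta$. This raises $W$ by a positive amount that vanishes as $\Delta\to\infty$. By continuity, some $\tilde\delta_t\in(\delta_t,\delta_t+1)$ restores the value $W$.

In \eqref{eq:E}, the factor $\Phi(u-\Delta)$ has logarithmic derivative $h(\Delta-u)>\Delta-x_t$. The logarithm of every other factor is Lipschitz on $[0,x_t]$, with a constant independent of $\Delta$. For large $\Delta$ this contradicts Lemma~\ref{lem:tilt}.
\end{proof}

The two conclusions have different causes. A vendor that has invested little is more likely to reach a late test, so late tests of bounded difficulty reward low investment. Passing a very hard test, however, is strong evidence of high investment, as in \cite{mirrlees}. Offering such a test is therefore better than offering none.

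\section{Auditing a One-and-Done Vendor}\label{sec:bounded}

\subsection{The Logarithmic Growth Law}

We now find the growth rate when the vendor's investment is bounded. This includes the one-and-done case $x_t\equiv X$.

\begin{theorem}\label{thm:log}
Let $X>0$, and let $(\delta,x)$ be an optimal pair with $\xi:=\sup_tx_t<\infty$. Then $x$ is eventually constant, $\delta$ is eventually strictly increasing, and as $t\to\infty$,
\[
\sqrt{2\ln t}-o(1)\le\delta_t\le\sqrt{2\ln t}+\xi+o(1).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:diverge}, all thresholds from some step on exceed $\xi+r+K+1$. We consider only such steps $t$. Then $x_t=\xi$ and $V_t=N_t$ on $[0,\xi]$. On this interval define
\begin{align*}
\Gamma_t(u)&:=\frac{q(u-\delta_t)\varphi(u-\delta_{t+1})L_{t+1}(u)}{\varphi(u-\delta_t)L_t(u)}\\
&\phantom{:}=\frac{h(u-\delta_{t+1})}{h(u-\delta_t)}\cdot\frac{r-N_{t+1}(u)}{r-\alpha N_{t+1}(u)}.
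\end{align*}

We claim that $\Gamma_t'$ vanishes somewhere on $[0,\xi]$. Suppose it is positive throughout. Lower $\delta_{t+1}$ by $\theta>0$, and raise $\delta_t$ by the amount that restores $W$. This amount tends to zero with $\theta$. In \eqref{eq:E}, $(\ln(E_2/E_1))'$ then converges uniformly to $(\ln\Gamma_t)'>0$, contradicting Lemma~\ref{lem:tilt}. If $\Gamma_t'$ is negative throughout, reverse both changes and take $e_1=-E_2$ and $e_2=-E_1$.

At a zero $u$ of $\Gamma_t'$,
\[
m(u-\delta_{t+1})-m(u-\delta_t)=\frac{\varepsilon N_{t+1}'}{(r-N_{t+1})(r-\alpha N_{t+1})}.
\]
Put $d_t:=\delta_{t+1}-\delta_t$. As $t\to\infty$, the left side is $(1+o(1))d_t$, because $m'\to-1$ at $-\infty$. The denominator on the right tends to $r^2$. Hence $d_t>0$ for all large $t$, and then \eqref{eq:Nprime} gives
\[
\varepsilon\varphi(u-\delta_{t+1})\le N_{t+1}'(u)\le\frac{r\varphi(u-\delta_{t+1})}{1-\alpha}.
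\]
So there are constants $c_1,c_2>0$ with
\[
c_1\varphi(\delta_{t+1})\le d_t\le c_2\varphi(\delta_{t+1}-\xi).
\]
In particular, $\delta_{t+1}^2-\delta_t^2\to0$.

Let $\Psi(z):=\int_0^ze^{v^2/2}dv$. These bounds show that the increments of $\Psi(\delta_t)$ are eventually bounded below by a positive constant, and those of $\Psi(\delta_t-\xi)$ are bounded above. Since $\Psi(z)\sim e^{z^2/2}/z$, we have $\Psi^{-1}(at)=\sqrt{2\ln t}+o(1)$ for each fixed $a>0$. The result follows.
\end{proof}

\subsection{Noisy Tests and the Limits of Finite-Step Audits}

The hypothesis of Theorem~\ref{thm:log} holds near the noise level at which investment becomes impossible. In the same region, restricting the number of steps can cost the auditor the entire investment.

\begin{theorem}\label{thm:noisy}
For each $\alpha\in(0,1)$ there is $r_c>0$ with the following properties.
\begin{enumerate}
\item[(1)] $X>0$ if and only if $r>r_c$.
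\item[(2)] For each $k\ge1$ there is $r_k>r_c$ such that, if $r\le r_k$, the only best response to any $k$-step audit is never to invest.
\item[(3)] There is $r'>r_c$ such that, if $r_c<r<r'$, every optimal pair has $x_t\equiv X$, and hence $\delta_t=\sqrt{2\ln t}+O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $P_t:=N_t/r$ do not depend on $r$. Let $\mu$ and $\mu_k$ be the maxima of $P_0'(0)$ over all audits and over $k$-step audits, respectively. Both are positive and are attained by compactness. Set $r_c:=1/\mu$ and $r_k:=1/\mu_k$.

(1) Each of these classes is closed under translating all thresholds and under deleting the first test. If $r\le r_c$, it follows that $N_t(u)-u$ is nonincreasing for every $t$. Being analytic and nonconstant, it is strictly decreasing. So $V_t=N_t$ solves \eqref{eq:bellman}, and the zero plan is the only best response. The same holds for $k$-step audits if $r\le r_k$.

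Now let $r>r_c$, and take an audit attaining $\mu$. If the zero plan were a best response, it would have $s_0=r\mu>1$, contrary to Lemma~\ref{lem:foc}. So a best response invests at some step. Deleting the tests before the first such step shows that $X>0$.

(2) It remains to prove $\mu_k<\mu$. Let $\delta$ attain $\mu$, and put $\Sigma_t:=\sum_{i<t}h(-\delta_i)$. Suppose no threshold before step $t$ is $-\infty$. Then $P_0'(0)$ equals a term depending only on those thresholds, plus
\[
\alpha^tJ_t\prod_{i<t}q(-\delta_i),\qquad J_t:=P_t'(0)-\Sigma_tP_t(0).
\]
Thus the tail $(\delta_i)_{i\ge t}$ maximizes $J_t$. Compare it with one test at threshold $\Sigma_t+1$ followed by a ban. Using $h(z)>z$, we get
\begin{equation}\label{eq:J}
J_t\ge\varphi(\Sigma_t+1)-\Sigma_tq(\Sigma_t+1)\ge q(\Sigma_t+1)>0.
\end{equation}
Since $\delta_t=-\infty$ would give $J_t\le0$, induction shows that \eqref{eq:J} holds for all $t$.

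If $\Sigma_t$ were bounded, then $\delta_t\to\infty$ and $J_t\to0$, contradicting \eqref{eq:J}. So $\Sigma_t\to\infty$, and $\delta$ does not end in a ban. It cannot end in a repeated finite threshold either, since then $J_t\to-\infty$. Hence $\mu_k<\mu$.

(3) We first show that if $\delta$ attains $\mu$, then no tail $(\delta_i)_{i\ge t}$ with $t\ge1$ does. Translating the tail in $J_t$ gives $P_t''(0)=\Sigma_tP_t'(0)$. If the tail attained $\mu$, we would also have $P_t''(0)=0$, so $\Sigma_t=0$. The first $t$ thresholds would all be $+\infty$, giving $\mu=\alpha^t\mu$, which is false.

Suppose (3) fails. Then there are parameters $r^{(n)}\downarrow r_c$ and optimal pairs $(\delta^{(n)},x^{(n)})$ in which the vendor first reinvests at a step $t_n\ge1$. Along a subsequence, these pairs converge to an audit $\delta$ and a best response at $r_c$, which must be the zero plan. The solution of \eqref{eq:s} is continuous in the plan, the audit, and $r$. Since $s_0=1$ for every $n$, the limit $\delta$ attains $\mu$. If $t_n=t$ infinitely often, then $s_t=1$ in the limit, so a proper tail attains $\mu$ as well. Hence $t_n\to\infty$.

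Apply \eqref{eq:ban} to the $n$-th pair at $t=t_n$, suppressing $n$. Since $x_i=X$ for $i<t$,
\[
(X-u_t)\Sigma_t\le(X-u_t)/V_t(0).
\]
The vendor invests at step $t$, so $\delta_t\le x_t+K\le2r+K$ and $V_t(0)\ge r\Phi(-2r-K)$. Thus $\Sigma_{t_n}$ is bounded uniformly in $n$. The sums $\Sigma_t$ of the limit audit are then bounded, contrary to the proof of (2).
\end{proof}

Part (2) complements the approximation theorem of \cite{hbl}. Finite-step audits approximate the vendor's utility additively, but for no fixed $k$ do they secure a positive fraction of $X$ at every noise level.

\section{Auditing an Incremental Vendor}\label{sec:accurate}

We now turn to accurate tests. For large $r$, let $b$ and $z_*$ be the unique positive solutions of
\begin{equation}\label{eq:zstar}
r\varphi(b)=1,\qquad\varepsilon\varphi(z_*)=(1-\alpha q(z_*))^2,
\end{equation}
and set $q_*:=q(z_*)$. These are the first-order conditions for the vendor's margin under a single test with no retake and under a static audit, respectively. The second comes from the static objective $G$ of \cite{hbl}. Thus $q_*$ is the failure probability of a vendor who invests under a static audit.

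\begin{theorem}\label{thm:sqrt}
For each $\alpha\in(0,1)$ there is $r_0$ such that, for $r\ge r_0$, we have $X>0$ and every optimal pair satisfies the following.
\begin{enumerate}
\item[(1)] Both $\delta_t$ and $x_t$ are strictly increasing in $t$.
\item[(2)] As $t\to\infty$, we have $x_t-\delta_t\to z_*$ and $\delta_{t+1}^2-\delta_t^2\to2\ln(1/q_*)$. In particular,
\[
x_t\sim\delta_t\sim\sqrt{2t\ln(1/q_*)}.
\]
\end{enumerate}
Moreover, as $r\to\infty$ with $\alpha$ fixed,
\begin{equation}\label{eq:value}
X=r\Phi(b)+\frac{\alpha+o(1)}{2r\ln r},\qquad x_1=2r-O(\sqrt{\ln r}).
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
We first determine $X$ precisely enough to see that the vendor must reinvest at step $1$. We then consider an auxiliary problem for the retests: preserve the utility of a vendor who reinvests, and minimize the utility of those who never do. Varying two adjacent thresholds gives a recursion, from which (1) and (2) follow for every solution of this problem. Finally, we show that postponing investment is unprofitable under such a solution. Lemma~\ref{lem:shift} then implies that the retests of every optimal audit solve the auxiliary problem. The complete proof is in the appendix.
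\end{proof}

The rate has a simple interpretation. A vendor that keeps up with the threshold reaches test $t$ with probability roughly $q_*^t$. A vendor that relies on luck almost always reaches it, and passes with probability roughly $e^{-\delta_t^2/2}$. The optimal audit makes these two quantities decay at the same exponential rate. The discount $\alpha^t$ applies to both and cancels.

By \eqref{eq:value}, a vendor that fails once spends nearly twice its revenue in total. This is rational because the first installment is sunk. The prospect of reinvestment also helps the auditor: an extra unit invested at the start is a unit that need not be paid after a failure. The resulting gain is small, however. A single test with no retake incentivizes at most $r\Phi(b)$, and the optimum exceeds this bound only by the second term in \eqref{eq:value}.

\section{Conclusion}\label{sec:conclusion}

With Gaussian tests, linear costs, and a zero outside option, an audit that maximizes a positive initial investment always leaves the vendor a chance to pass, and its standard rises without bound. The standard grows like $\sqrt{2\ln t}$ when the vendor stops investing, as it does near the critical noise level. It grows like $\sqrt t$ when tests are sufficiently accurate.

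We have not classified the intermediate range $r'\le r<r_0$, and its endpoints are not explicit. Theorems~\ref{thm:diverge} and~\ref{thm:log} apply there, but we do not know whether unbounded investment always implies the square-root law, or whether a single value of $r$ separates the two behaviors. Positive outside options and other noise distributions are also open.

\appendix[Complete Proof of Theorem \ref{thm:sqrt}]

Fix $\alpha$ and let $r$ be large. Unless stated otherwise, limits are taken as $r\to\infty$, and the constants in $O(\cdot)$ and $\asymp$ depend only on $\alpha$. We have $b\sim\sqrt{2\ln r}$ and $q(b)\sim1/(rb)$.

Define $Z:=[z_-,z_+]\subset(0,\infty)$ by $\varepsilon\varphi(z_-)=1$ and $r\varphi(z_+)=1-\alpha$. For $z\in Z$,
\[
z=b+O(1/b),\quad\varphi(z)\asymp1/r,\quad q(z)\asymp1/(rb).
\]
By Lemma~\ref{lem:foc}, optimal margins satisfy $|z_t|\ge z_-$, and $|z_t|\le z_+$ when $s_t=1$. Moving from a margin in $[-z_+,0]$ to the margin $b$ gains at least
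\begin{equation}\label{eq:land}
\varepsilon/2-rq(b)-z_+-b>0.
\end{equation}
Hence, under any audit, every optimal investment ends at a margin in $Z$.

\subsection{The First Two Steps}

\begin{lemma}\label{lem:first}
The estimates \eqref{eq:value} hold. In every optimal pair, $V_1(X)=O(b)$ and $\delta_0<X<\delta_1<x_1$.
\end{lemma}

\begin{proof}
Consider $z\in Z$, $s\in[0,1]$, and $v\in[0,r]$ satisfying
\begin{equation}\label{eq:triple}
\varphi(z)(r-\alpha v)+\alpha q(z)s=1.
\end{equation}
Define
\begin{gather*}
D:=q(z)(r-\alpha v)=\frac{1-\alpha q(z)s}{h(z)},\quad D_0:=rq(b)=\frac1{h(b)},\\
A:=-\ln(1-\alpha q(z)s),\quad B:=-\ln(1-\alpha v/r).
\end{gather*}
Then $(z^2-b^2)/2=A-B$. The derivative of $\ln h(z)$ with respect to $z^2/2$ is $m(z)/z$. So for some $\omega\sim b^{-2}$,
\begin{equation}\label{eq:D}
\ln(D/D_0)=-(1+\omega)A+\omega B.
\end{equation}

\emph{Lower bound on $X$.} Take $s=v=1$. The left side of \eqref{eq:triple} is at least $1$ at $z_-$ and at most $1$ at $z_+$, so there is a solution $z\in Z$. Call the resulting loss $\bar D$. Here $A,B=O(1/r)$, so $q(z)\sim q(b)$. Since $\omega B=o(q(b))$, Eqn~\eqref{eq:D} gives $\ln(\bar D/D_0)\sim-\alpha q(b)$.

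Set $\bar X:=r-\bar D-r^{-2}$. Consider the audit
\[
\bar\delta_0=\bar X-z,\qquad\bar\delta_1=\bar X-1+r\Phi(b)-b,
\]
with a ban from step $2$. The only local maximum of $r\Phi(y-\bar\delta_1)-y$ is at $y=\bar\delta_1+b$. So for $u\le\bar X$,
\[
V_1(u)=\max\{r\Phi(u-\bar\delta_1),\ u-\bar X+1\},
\]
and the first entry is $o(r^{-2})$. The function $f(u):=Q_0(u)-u$ satisfies $f(\bar X)=r^{-2}$ and, almost everywhere,
\[
f'(u)=\varphi(u-\bar\delta_0)L_0(u)+\alpha q(u-\bar\delta_0)V_1'(u)-1.
\]
We check that $f\le f(\bar X)$ on $[0,\bar X]$.
\begin{itemize}
\item On $[\bar X-\frac12,\bar X]$ we have $V_1'=1$. So $f'$ is decreasing, and it vanishes at $\bar X$ by \eqref{eq:triple}.
\item On $[\bar\delta_0,\bar X-\frac12]$, the first term of $f'$ is at least $\varphi(z-\frac12)(r-\alpha)$, which tends to infinity. So $f'>0$.
\item On $[0,\bar\delta_0]$ we have $f(u)\le r\Phi(u-\bar\delta_0)-u+o(r^{-2})$. The function $r\Phi(u-\bar\delta_0)-u$ is convex there, is $o(r^{-2})$ at $0$, and is negative at $\bar\delta_0$.
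\end{itemize}
Thus some best response starts at or above $\bar X$, and $X\ge\bar X$.

\emph{Upper bound on $X$.} An optimal pair satisfies \eqref{eq:triple} with $z=z_0$, $s=s_1$, and $v=V_1(X)$. Since $0\le W=r-D-X$, we have $D\le\bar D+r^{-2}$. As $r^{-2}/D_0=o(q(b))$, Eqn~\eqref{eq:D} gives
\begin{equation}\label{eq:AB}
(1+\omega)A-\omega B\ge(1-o(1))\alpha q(b).
\end{equation}
Now $A=O(1/(rb))$, so $B=O(b/r)$ and $v=O(b)$. Hence $z^2-b^2\to0$ and $A=(s_1+o(1))\alpha q(b)$. By \eqref{eq:AB}, $s_1\to1$. By \eqref{eq:D}, $D\ge D_0[1-(1+o(1))\alpha q(b)]$. Since $\bar X\le X\le r-D$,
\[
X=r-D_0+(1+o(1))\alpha rq(b)^2.
\]
This is the first estimate in \eqref{eq:value}, because $rq(b)^2\sim1/(2r\ln r)$.

\emph{The second step.} Investing up to a margin of at least $b$ at step $1$ shows that $v\ge r\Phi(b)-(\delta_1+b-X)^+$. Hence $\delta_1\ge2r-O(b)$. Also $r\varphi(z_1)\ge s_1-\alpha\ge(1-\alpha)/2$, so $|z_1|=O(b)$. Thus $x_1\ge2r-O(b)>X$, and the vendor invests at step $1$. It follows that $z_1\in Z$. Finally, $x_1\le X+r\le2r$.
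\end{proof}

\subsection{An Auxiliary Problem for the Retests}

Fix an optimal pair $(\delta,x)$. For a sequence of retest thresholds $\zeta=(\zeta_t)_{t\ge1}$ with $\zeta_1$ finite, define
\[
w(\zeta):=\max_{y\ge\zeta_1}\{Q_1(y;\zeta)-y\},\quad
\lambda(\zeta):=\max_{0\le u\le X}\frac{N_1(u;\zeta)}{N_1(u;\delta)}.
\]
Adding $\theta$ to all thresholds lowers $w$ by exactly $\theta$. By Lemma~\ref{lem:first}, the retests of $\delta$ have $w$ equal to
\[
\bar w:=V_1(X;\delta)-X=-r+O(b)<0.
\]
The auxiliary problem is
\begin{equation}\label{eq:aux}
\min_\zeta\ \lambda(\zeta)\quad\text{s.t.}\quad w(\zeta)=\bar w.
\end{equation}
Since $r\Phi(b)-b\le w(\zeta)+\zeta_1\le r$, every feasible $\zeta$ has $\zeta_1=2r+O(b)\ge3r/2$. The feasible set is therefore compact, and a minimizer exists.

\begin{lemma}\label{lem:aux}
Let $\zeta$ solve \eqref{eq:aux}. Let $y_1$ attain $w(\zeta)$, and let $y_2,y_3,\dots$ be any optimal continuation. Put $z_t:=y_t-\zeta_t$. Then all $\zeta_t$ are finite, and for every $t\ge1$,
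\[
d_t:=\zeta_{t+1}-\zeta_t\asymp(\ln r)/\zeta_t,\qquad y_{t+1}>y_t.
\]
For fixed $r$ and $t\to\infty$, we have $z_t\to z_*$ and $\zeta_{t+1}^2-\zeta_t^2\to2\ln(1/q_*)$.
\end{lemma}

\begin{proof}
By \eqref{eq:land}, $z_1\ne0$. So $y_1$ is an interior maximizer, and the proof of Lemma~\ref{lem:foc} gives $s_1=1$ and $z_1\in Z$. Note also that $y_1>X$.

Call $\zeta'$ an \emph{improvement} if $w(\zeta')\ge\bar w$ and $N_1(\cdot;\zeta')<N_1(\cdot;\zeta)$ on $[0,X]$. No improvement exists, since an upward translate of it would be feasible and have smaller $\lambda$.

\emph{Step 1: finiteness.} In this step, the positive constants $c_i$ may depend on everything except $\Delta$. Let $\zeta_j$ be the first infinite threshold.

If $\zeta_j=+\infty$, replace it by a large $\Delta$. Keeping the plan $y$ shows that $w$ rises by at least $\theta:=c_1\Phi(y_1-\Delta)$. On $[0,X]$, $N_1$ rises by at most $r\Phi(X-\Delta)$, which is $o(\theta)$ as $\Delta\to\infty$. Adding $\theta$ to all thresholds then lowers $N_1$ by at least $c_2\theta$, by \eqref{eq:Nprime}. The result is an improvement.

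If $\zeta_j=-\infty$, replace it by $-\Delta$. Then $w$ falls by at most $\theta:=rq(y_1+\Delta)$, while $N_1$ falls by at least $c_3q(X+\Delta)$ on $[0,X]$. Subtracting $\theta$ from all thresholds raises $N_1$ by at most $r\theta/(1-\alpha)$. Since $\theta=o(q(X+\Delta))$, this is again an improvement.

\emph{Step 2: a balance equation.} Write $L_t$ for $L_t(y_t)$, and put $\ell_t(u):=r-\alpha N_{t+1}(u)\in[\varepsilon,r]$. The derivative of the utility of the fixed plan $y$ with respect to $\zeta_t$ is
\[
-\alpha^{t-1}\varphi(z_t)L_t\prod_{1\le i<t}q(z_i).
\]
The derivative of $N_1(u)$ has the same form, with $u-\zeta_i$ in place of $z_i$ and $\ell_t(u)$ in place of $L_t$. Consider the ratio of the derivatives at $t+1$ and $t$. If this ratio for $N_1(u)$ differed from that for $y$ at every $u\in[0,X]$, it would lie uniformly on one side of it. A small change of $\zeta_t$ and $\zeta_{t+1}$ in opposite directions would then be an improvement. So for some $u_t\in[0,X]$, with $g_t:=\zeta_t-u_t$,
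\begin{equation}\label{eq:balance}
q(z_t)\frac{\varphi(z_{t+1})L_{t+1}}{\varphi(z_t)L_t}
=\Phi(g_t)\frac{\varphi(g_t+d_t)\ell_{t+1}(u_t)}{\varphi(g_t)\ell_t(u_t)}.
\end{equation}

\emph{Step 3: the thresholds increase.} We show by induction that $z_t\in Z$ and $\zeta_t\ge\zeta_1$. Assume this at $t$. Then $\zeta_t/3\le g_t\le\zeta_t$, and \eqref{eq:balance} gives
\begin{equation}\label{eq:rough}
q(z_t)\frac{\varphi(z_{t+1})}{\varphi(z_t)}\asymp\frac{\varphi(g_t+d_t)}{\varphi(g_t)}.
\end{equation}
If $g_t+d_t\le0$, then $z_{t+1}\ge u_t-\zeta_{t+1}=|g_t+d_t|$. By \eqref{eq:rough}, $q(z_t)/\varphi(z_t)$ would be bounded away from zero, whereas it is $O(1/b)$. So $g_t+d_t>0$. Since $|z_{t+1}|\ge z_-$, the left side of \eqref{eq:rough} is $O(q(z_t))=o(1)$. Hence $d_t>0$.

If $y$ invests at step $t+1$, then $z_{t+1}\in Z$, and \eqref{eq:rough} becomes
\[
d_t(g_t+d_t/2)=\ln(1/q(z_t))+O(1).
\]
Otherwise $z_{t+1}=z_t-d_t$, and it becomes
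\[
d_t(g_t+z_t)=\ln(1/q(z_t))+O(1).
\]
In both cases $d_t\asymp(\ln r)/\zeta_t$, which is $o(1)$ uniformly in $t$. In the second case this gives $0<z_{t+1}<z_+$, and $|z_{t+1}|\ge z_-$ then gives $z_{t+1}\in Z$. This completes the induction. It also follows that $\zeta_t\to\infty$ and $d_t\to0$ as $t\to\infty$.

\emph{Step 4: the vendor invests at every step.} The margins are bounded and $\zeta_t\to\infty$, so $y$ invests infinitely often. If it skips a step, there are $1\le t<j$ with $s_t=1$ and $y_t=\dots=y_j<y_{j+1}$. Since the thresholds increase, $0<z_j<z_t$ and $L_j\ge L_t$. As $s_{j+1}=1$,
\[
s_j=\varphi(z_j)L_j+\alpha q(z_j)>\varphi(z_t)L_t+\alpha q(z_t)s_{t+1}=1.
\]
This contradicts Lemma~\ref{lem:foc}.

\emph{Step 5: limits.} Now $r$ is fixed and $t\to\infty$. Since $s_t\equiv1$, Eqn~\eqref{eq:s} gives $L_t=\Lambda(z_t)$, where $\Lambda:=(1-\alpha q)/\varphi$. The Bellman equation gives
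\[
L_t=\varepsilon+\alpha\big[d_t+z_{t+1}-z_t+q(z_{t+1})L_{t+1}\big].
\]
With $F(z):=\Lambda(z)+\alpha z$ and $H(z):=z+q(z)\Lambda(z)$, this reads
\[
F(z_t)=\varepsilon+\alpha d_t+\alpha H(z_{t+1}).
\]
Likewise, \eqref{eq:zstar} reads $F(z_*)=\varepsilon+\alpha H(z_*)$. Differentiation gives $F'=2\alpha+z\Lambda$ and $H'=qF'$. On $[0,\infty)$ we have $F'\ge2\alpha$ and $q\le1/2$, so
\[
|F(z_t)-F(z_*)|\le\alpha d_t+\tfrac\alpha2|F(z_{t+1})-F(z_*)|.
\]
The margins are bounded and $d_t\to0$. Taking upper limits shows that $z_t\to z_*$.

The left side of \eqref{eq:balance} therefore tends to $q_*$. On the right, $\Phi(g_t)\to1$ and $\ell_t\to r$ uniformly on $[0,X]$. Hence $d_t(g_t+d_t/2)\to\ln(1/q_*)$. Since $d_tu_t\to0$, this is equivalent to $\zeta_{t+1}^2-\zeta_t^2\to2\ln(1/q_*)$.
\end{proof}

\subsection{Return to the Auditor's Problem}

\begin{lemma}\label{lem:verify}
If $\zeta$ solves \eqref{eq:aux}, then for all $u\in[0,X]$,
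\[
V_1(u;\zeta)=\max\{N_1(u;\zeta),\ u+\bar w\}.
\]
\end{lemma}

\begin{proof}
Both values are attainable. Consider an optimal plan from level $u$ at step $1$. If it never invests, it earns $N_1(u)$. If it invests at step $1$, its margin lies in $Z$, so it earns at most $u+\bar w$.

Suppose it first invests at a step $j\ge2$, reaching the level $y=\zeta_j+z$ with $z\in Z$. Then
\[
V_1(u)-V_j(u)\le N_1(u)\le\frac{r\Phi(-r/2)}{1-\alpha}.
\]
The vendor could instead move to $y$ at step $1$. Since the thresholds increase, $L_1(y)\le L_j(y)$ and $y-\zeta_1\ge z+d_1$. Thus
\begin{align*}
V_1(u)-V_j(u)&\ge Q_1(y)-Q_j(y)\\
&\ge\varepsilon[q(z)-q(z+d_1)]\asymp(\ln r)/r.
\end{align*}
The two bounds are incompatible for large $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
The retests of $\delta$ are feasible in \eqref{eq:aux} and have $\lambda=1$. Suppose a solution $\zeta$ has $\lambda(\zeta)<1$. On $[0,X]$,
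\[
V_1(u;\delta)\ge\max\{N_1(u;\delta),\ u+\bar w\},
\]
and $V_1(X;\delta)=X+\bar w$. By Lemma~\ref{lem:verify}, $V_1(\cdot;\zeta)\le V_1(\cdot;\delta)$ on $[0,X]$, with equality at $X$. The inequality is strict at $0$, because $\bar w<0$ and $\lambda(\zeta)<1$.

Under the audit $(\delta_0,\zeta_1,\zeta_2,\dots)$, starting at $X$ is therefore at least as good as starting lower, and strictly better than starting at $0$. This audit has a best response starting at or above $X$ and none starting at $0$, contradicting Lemma~\ref{lem:shift}.

Hence the retests of $\delta$ themselves solve \eqref{eq:aux}, and $x_1$ attains the maximum defining $w$. Lemma~\ref{lem:aux} with $y=x$, together with Lemma~\ref{lem:first}, gives all assertions of the theorem.
\end{proof}

\end{document}
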